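\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\dR}{\mathrm{d}_R}
\newcommand{\dG}{\mathrm{d}_G}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fF}{\mathfrak{F}}

\title{\bf Completeness of the Stieltjes Class of Non-Stationary\\ Covariance Functions on Linear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Alegr\'ia recently carried the non-stationary construction of Paciorek and Schervish over to linear networks with the resistance metric. His local correlation profiles are generalized Stieltjes functions, a much smaller class than is available in the plane. We ask on which networks this class is complete. We prove that it is complete on arbitrarily large street grids and brick walls, for every value of the normalizing exponent, even if the range parameter is required to vary arbitrarily slowly. A family of trees has this property if and only if it is not doubling. For arbitrary families of networks, doubling is also necessary and sufficient for the non-stationary Mat\'ern model to be valid with some exponent. Sufficiency rests on a comparison theorem for radial kernels on subsets of Hilbert space, in which the doubling constant replaces the dimension.
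\end{abstract}

\section{Introduction}

Traffic measurements, accident locations and river data are recorded on networks, and their analysis calls for covariance models that respect the geometry of the domain. Models based on a distance are developed in \citet{amr}, \citet{pwg} and \citet{bs}. Models based on differential equations are developed in \citet{bsw} and \citet{lmf}.

By a linear network $\cL$ we mean a connected finite union of planar segments that meet only at endpoints. A symmetric function on $\cL\times\cL$ is the covariance of a Gaussian random field (GRF) exactly when it is positive semidefinite. \citet{amr} proved that every completely monotone function of the resistance metric $\dR$ has this property.

To let the variance and the range change over the network, take continuous functions $a,b:\cL\to(0,\infty)$ and an exponent $\nu>0$, and consider
\begin{equation}\label{model}
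K(s,t)=\frac{\sqrt{b(s)b(t)}}{\alpha(s,t)^{\nu}}\;\varphi\left(\frac{\dR(s,t)}{\alpha(s,t)}\right),\qquad \alpha(s,t)=\frac{a(s)+a(t)}{2}.
\end{equation}
Here $\varphi$ is a \emph{profile}, that is, a continuous real function on $[0,\infty)$ with $\varphi(0)=1$. In $\mathbb{R}^n$, with the squared Euclidean distance in place of $\dR$ and $\nu=n/2$, every completely monotone profile may be used \citep{ps}. On networks, \citet{alegria} established validity for $\nu=1/2$ and the generalized Stieltjes profiles
\begin{equation}\label{stieltjes}
\varphi(r)=\int_{[0,\infty)}(1+wr)^{-\nu}\dd F(w),
\end{equation}
where $F$ is a probability measure. (We allow an atom at zero, which is a limiting case of his model.) We denote the class (\ref{stieltjes}) by $\mathcal{S}_\nu$. None of its members decays faster than $r^{-\nu}$, so it omits the Mat\'ern profiles commonly used in the plane.

This raises the question of whether the restriction to $\mathcal{S}_\nu$ comes from the proof or from the network. The illustrations in \citet{alegria} use a brick wall and a street grid. Such networks are planar and have small vertex degrees, so one might expect them to support many more profiles.

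We show that, as their size grows, they support no other profile. More generally, $\mathcal{S}_\nu$ is complete whenever the conductance of thin resistance shells admits no polynomial bound. The same argument gives a converse to the theorem of \citet{amr}: on large grids, as in Hilbert space \citep{schoenberg}, only completely monotone functions are valid at all scales. In the opposite direction, $\mathcal{S}_\nu$ is never complete on a doubling family of networks, and doubling characterizes the families on which the Mat\'ern profiles can be used. For trees the two results leave no gap.

The validity of Stieltjes profiles in constructions of this type is known from \citet{menegatto}, \citet{ds}, \citet{pwg} and \citet{alegria}. We know of no earlier converse on networks. \citet{amr} give necessary conditions, such as nonnegativity, for an isotropic model to be valid on all trees. On a given tree, \citet[Theorems 4 and 5]{amr} and \citet{pwg} go beyond complete monotonicity, with parameters that grow linearly in the number of leaves. Our parameters depend only on the doubling constant, whatever the number of leaves or cycles. \citet{alegria2} enlarges the class of models on trees by a different route, namely by changing the metric.

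Section \ref{sec:metric} collects the geometric notions. Section \ref{sec:main} states the main results and gives examples. Section \ref{sec:ext} contains the comparison theorem in Hilbert space and the vector-valued case, and Section \ref{sec:disc} discusses what remains open. The proofs of the theorems occupy the appendices.

\section{Resistance metric}\label{sec:metric}

The facts recalled here can be found in \citet{amr} and \citet[Chapter 2]{lp}. The resistance metric is the variogram of a GRF $A$, formed by linearly interpolating a Gaussian vector on the vertices and adding an independent Brownian bridge on each edge. It agrees with effective resistance when length is read as resistance, and is unchanged if a point of an edge is declared a vertex. It satisfies $\dR\le\dG$, where $\dG$ is the geodesic metric, with equality on trees.

Fix a vertex $o$, and regard $x_s=A(s)-A(o)$ as a vector in $L^2$. Put $u(s)=\dR(o,s)$ and $G(s,t)=\langle x_s,x_t\rangle$. Then $G(\cdot,t)$ is the voltage created by a unit current from $t$ to the grounded point $o$, and
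\begin{equation}\label{green}
\dR(s,t)=\|x_s-x_t\|^2=u(s)+u(t)-2G(s,t),\qquad \int_\cL|\partial_sG(s,t)|^2\dd s=u(t).
\end{equation}
By the construction of $A$, on an edge of length $\ell$ the function $u$ is a quadratic polynomial with $u''\ge-2/\ell$. Its slope at $o$ is one along every edge.

The effective conductance between two disjoint closed sets is the least value of $\int_\cL|f'|^2$ over functions equal to $0$ on one set and $1$ on the other. Its reciprocal is the energy of the unit current between the sets. If $N$ non-overlapping arcs of length $\ell$ join the sets, the conductance is at least $N/\ell$.

We work with a family $\fF$ of networks, for instance the $n\times n$ grids for all $n$, and use two conditions on it.

\begin{itemize}
\item A metric space is \emph{$D$-doubling} if, for every $r>0$, a set whose pairwise distances lie in $[r,4r]$ has at most $D$ points. Up to a change of constant, this is the usual requirement that each ball be covered by boundedly many balls of half the radius. It implies that an $r$-separated subset of a ball of radius $R\ge r$ has at most $C(R/r)^\kappa$ points, with $C$ and $\kappa$ depending only on $D$. The family $\fF$ is \emph{doubling} if all the spaces $(\cL,\dR)$, $\cL\in\fF$, are $D$-doubling for one $D$.

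\item Let $\mathrm{con}(o,\rho,\theta)$ be the effective conductance between $\{u\le(1-\theta)\rho\}$ and $\{u\ge\rho\}$, taken as zero if the latter set is empty. The family has \emph{polynomial shells} if there is $k$ such that
\begin{equation}\label{shell}
\rho\;\mathrm{con}(o,\rho,\theta)\le\theta^{-k}\qquad\text{for all }\cL\in\fF,\ o\in\cL,\ \rho>0,\ 0<\theta\le1/2.
\end{equation}
\end{itemize}

Neither condition depends on the unit of length.

\section{Admissible profiles}\label{sec:main}

\subsection{Main results}

A profile is \emph{$\nu$-admissible} on $\fF$ if (\ref{model}) is positive semidefinite for every $\cL\in\fF$ and every $a$. The function $b$ plays no role, so we set $b=1$ and write
$$\Phi(\alpha,d)=\alpha^{-\nu}\varphi(d/\alpha).$$
Since $a$ can take arbitrary values at nearby sites, continuity shows that admissibility is equivalent to the positive semidefiniteness of
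\begin{equation}\label{lift}
\big((s,a),(t,a')\big)\mapsto\Phi\big((a+a')/2,\dR(s,t)\big)\qquad\text{on }\cL\times(0,\infty).
\end{equation}

A profile $\psi$ is \emph{valid at all scales} if $\psi(\lambda\dR)$ is positive semidefinite for every $\cL\in\fF$ and $\lambda>0$. Let $Z_\nu$ be a gamma variable with shape $\nu$ and unit scale. If $\psi$ is valid at all scales, then $\varphi(r)=\E[\psi(rZ_\nu)]$ is $\nu$-admissible, because
\begin{equation}\label{mix}
\Phi\left(\frac{a+a'}{2},d\right)=\frac{1}{\Gamma(\nu)}\int_0^\infty e^{-xa/2}\,e^{-xa'/2}\,\psi(xd)\,x^{\nu-1}\dd x.
\end{equation}
The choice $\psi(x)=\int e^{-wx}\dd F(w)$ recovers the admissibility of $\mathcal{S}_\nu$. We call $\mathcal{S}_\nu$ \emph{complete} on $\fF$ if there is no other $\nu$-admissible profile.

\begin{thm}\label{rigid}
Suppose that $\fF$ does not have polynomial shells. Let $\nu,\varepsilon>0$, and let $\varphi$ be a profile.
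\begin{enumerate}
\item[(a)] If (\ref{model}) is positive semidefinite for every $\cL\in\fF$ and every $a$ satisfying
\begin{equation}\label{slow}
|a(s)-a(t)|\le\varepsilon\min\{\dR(s,t),a(s)\},\qquad s,t\in\cL,
\end{equation}
then $\varphi\in\mathcal{S}_\nu$. In particular, $\mathcal{S}_\nu$ is complete on $\fF$.
\item[(b)] If $\varphi$ is valid at all scales, then it is completely monotone.
\end{enumerate}
\end{thm}

The proof is in Appendix \ref{app:rigid}. Its idea is to move two points along independent current lines through a highly conducting shell. Their distance then changes almost exactly as it would along two branches of a tree. A related additivity of resistances was found for random graphs by \citet{lrh}.

For the second theorem, define the Mat\'ern profile of order $\gamma>0$ by
\begin{equation}\label{matern}
\mathcal{M}_\gamma(r)=\E\left[e^{-r/(4Z_\gamma)}\right]=\frac{4^{-\gamma}}{\Gamma(\gamma)}\int_0^\infty e^{-\lambda r}e^{-1/(4\lambda)}\lambda^{-1-\gamma}\dd\lambda .
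\end{equation}
This is the usual Mat\'ern correlation evaluated at $\sqrt r$, as in \citet{ps}. For example, $\mathcal{M}_{1/2}(r)=e^{-\sqrt r}$. For $\gamma>1$ it is linear at the origin.

\begin{thm}\label{flex}
Let $\fF$ be any family of linear networks and let $\gamma>0$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\fF$ is doubling.
\item[(ii)] $\mathcal{M}_\gamma$ is $\nu$-admissible for some $\nu$.
\item[(iii)] For some $\nu$ there is a $\nu$-admissible profile $\varphi$ such that $r^\nu\varphi(r)$ fails to be nondecreasing.
\end{enumerate}
If the doubling constant is $D$, then (ii) holds for all $\nu\ge\nu_0(D,\gamma)$. Moreover, $(1-\sqrt r)_+^n$ is valid at all scales for all integers $n\ge n_0(D)$, and $\mathcal{S}_\nu$ is incomplete for every $\nu>0$.
\end{thm}

Appendix \ref{app:flex} contains the proof. The next proposition, proved in Appendix \ref{app:geom}, makes the hypothesis of Theorem \ref{rigid} easy to check. A junction is a vertex of degree at least three.

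\begin{proposition}\label{geom}
Suppose that $\fF$ satisfies (\ref{shell}).
\begin{enumerate}
\item[(a)] If $N$ junctions of some $\cL\in\fF$ have pairwise resistance distances at most $\Delta$, and all edges at these junctions have length at least $\ell$, where $\ell\le\Delta$, then $N\le1+6(74\Delta/\ell)^{k+1}$.
\item[(b)] If $\dG\le L\,\dR$ throughout $\fF$ for some constant $L$, then $\fF$ is doubling.
\end{enumerate}
\end{proposition}

Combining part (b) with the two theorems gives an exact criterion. It covers trees, and also networks obtained by successively attaching trees and cycles at single points, for which $\dG\le2\dR$.

\begin{corollary}\label{dich}
Suppose that $\dG\le L\,\dR$ throughout $\fF$, and let $\nu>0$. Then $\mathcal{S}_\nu$ is complete on $\fF$ if and only if $\fF$ is not doubling.
\end{corollary}

\subsection{Examples}

\begin{example}[Street grids and brick walls]
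The $n\times n$ grid with unit edges has of order $n^2$ junctions, at resistance distances $O(\log n)$ \citep{chandra}. The same is true of the brick wall obtained by deleting alternate vertical edges, since the current in a deleted edge can be rerouted through three adjacent edges. By Proposition \ref{geom}(a), no infinite family of these networks has polynomial shells. Hence every profile outside $\mathcal{S}_\nu$ is inadmissible on all sufficiently large grids and walls. For $\nu=1/2$, the profiles that survive are exactly those of \citet{alegria}.
\end{example}

\begin{example}[Combs and ladders]
A comb with $n$ teeth of length $n$ at unit spacing has $n$ tips at pairwise distances in $[2n,3n]$. Thus $\mathcal{S}_\nu$ is complete on these trees, whose degrees are at most three. Combs with unit teeth, and ladders with unit edges, form doubling families. On them the Mat\'ern model is valid with an exponent independent of the number of teeth or rungs. At Alegr\'ia's exponent $\nu=1/2$, Equation (\ref{mix}) gives the admissible profile $\E[(1-\sqrt r\,|Y|)_+^{n_0}]$, with $Y$ standard normal, which lies outside $\mathcal{S}_{1/2}$.
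\end{example}

\begin{example}[Vicsek trees]
The dependence of $\nu_0$ on $\gamma$ cannot be removed. Otherwise $e^{-r}=\lim_{\gamma\to\infty}\mathcal{M}_\gamma(4\gamma r)$ would be $\nu$-admissible, for some $\nu$, on each doubling family. Suppose it is so on a tree, and let $X(s,a)$ be the GRF with covariance (\ref{lift}), standardized to unit variance. Put $\lambda=1/a$. With edges oriented away from $o$, the differential $\mathrm{d}X(s,a)+\lambda X(s,a)\dd s$ is white noise of intensity $2\lambda$. The covariance of $X(s,a)$ with $X(o,3a)$ is $(3/4)^{\nu/2}e^{-\lambda u(s)/2}$, so Bessel's inequality gives
$$\frac{\lambda}{8}\left(\frac34\right)^{\nu}\int_\cL e^{-\lambda u(s)}\dd s\le1 .$$
The Vicsek trees form a doubling family whose $n$-th member has length $4\cdot5^n$ and radius $3^n$. Taking $o$ at the centre and $a=3^n$ contradicts the inequality for large $n$.
\end{example}

\section{Extensions of the framework}\label{sec:ext}

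\subsection{Doubling subsets of Hilbert space}

The constructive part of Theorem \ref{flex} follows from a result that does not involve networks. Write $K\preceq K'$ if $K'-K$ is positive semidefinite, and set
$$M_p(x)=\int_1^\infty e^{-\lambda x}\lambda^{-p}\dd\lambda,\qquad |g|_J=\max_{0\le j\le J}\ \sup_{x\ge0}\ (1+x)^J|g^{(j)}(x)|.$$

\begin{thm}\label{dom}
For every $D$ and $p>1$ there are $J$ and $C$ with the following property. If $S$ is a $D$-doubling subset of a real Hilbert space and $g\in C^J[0,\infty)$ has $|g|_J<\infty$, then
$$\pm\, g(\|s-t\|^2)\preceq C\,|g|_J\,M_p(\|s-t\|^2)\qquad\text{on }S\times S.$$
\end{thm}

In $\mathbb{R}^n$ this is a comparison of spectral densities. That argument is unavailable here: a doubling subset of Hilbert space need not even admit a bi-Lipschitz embedding into a Euclidean space \citep{openai}. Our proof, in Appendix \ref{app:dom}, combines Taylor expansions in the manner of \citet{whitney} with an absorption argument of the kind used for Hardy spaces \citep{fs,uchiyama}.

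The deductions made from Theorem \ref{dom} in Appendix \ref{app:flex} apply to any such $S$. In particular, $(1-\|s-t\|)_+^n$ is positive semidefinite on $S$ once $n$ exceeds a bound depending only on $D$. This extends the theorem of \citet{askey}, in which the bound depends on the linear dimension. They also apply to any doubling variogram on a network, such as the metrics of \citet{bs} when these are doubling.

\subsection{Vector-valued GRFs}

Let $a_i,b_i:\cL\to(0,\infty)$ for $i=1,\dots,q$, and let $[\beta_{ij}]$ be positive semidefinite. By (\ref{lift}) and the Schur product theorem, every $\nu$-admissible profile gives a matrix-valued covariance function
$$K_{ij}(s,t)=\beta_{ij}\sqrt{b_i(s)b_j(t)}\;\Phi\big([a_i(s)+a_j(t)]/2,\dR(s,t)\big).$$
On a doubling family we thus obtain multivariate non-stationary Mat\'ern models with an exponent independent of $q$. Under the hypothesis of Theorem \ref{rigid}, the diagonal entries already force $\varphi\in\mathcal{S}_\nu$.

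\section{Discussion}\label{sec:disc}

The Stieltjes restriction in \citet{alegria} is imposed by the geometry of large planar grids, whose resistance balls grow exponentially. It cannot be avoided by raising the exponent or by letting the range vary slowly. On doubling families, by contrast, Mat\'ern profiles are available however many leaves and cycles the networks have.

Three limitations should be noted. First, we have not decided whether $\mathcal{S}_\nu$ is complete on families that have polynomial shells but are not doubling. By Proposition \ref{geom}(b), any such family has unbounded ratio $\dG/\dR$. The equivalence in Theorem \ref{flex} has no such exception. Second, Theorem \ref{rigid} concerns profiles that are valid for all magnitudes of $a$, and does not exclude other profiles for one prescribed $a$. Third, we give no numerical values for $\nu_0$ and $n_0$, or for the grid size at which a given profile fails. Such values would be needed in applications.

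\section*{Appendices}
\appendix

\section{Proof of Theorem \ref{rigid}}\label{app:rigid}

We prove (a), and indicate the simplification for (b) at the end.

\emph{Step 1: smoothing.} Constant functions $a$ satisfy (\ref{slow}), so $|\varphi|\le1$. If $a$ satisfies (\ref{slow}), so does $ca$ for $0<c\le1$. Therefore $\int\varphi(r/c)\omega(c)\dd c$ satisfies the hypothesis for any smooth probability density $\omega$ supported in $[1/2,1]$. These profiles converge pointwise to $\varphi$ as $\omega$ concentrates at $1$. A profile that is a pointwise limit of members of $\mathcal{S}_\nu$ belongs to $\mathcal{S}_\nu$: take a weak limit of the measures on $[0,\infty]$, and use continuity at zero to exclude mass at infinity. We may thus replace $\varphi$ by its smoothed version and assume that
\begin{equation}\label{symbol}
|\partial_\alpha^i\partial_d^j\Phi(\alpha,d)|\le C_{ij}\,\alpha^{-\nu-i}d^{-j},\qquad \alpha,d>0,\quad i,j\ge0 .
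\end{equation}
Fix $\alpha_0>0$ and integers $p,q\ge0$, and put $n=p+q$. Steps 2--4 show that
\begin{equation}\label{even}
\partial_\alpha^{2p}\partial_d^{2q}\Phi(\alpha_0,1)\ge0 .
\end{equation}

\emph{Step 2: current lines.} For each positive integer $k$ there are $\cL\in\fF$, $o$, $\rho$ and $\theta\le1/2$ with $\rho\,\mathrm{con}(o,\rho,\theta)>\theta^{-8k}$. These objects, and those built from them, depend on $k$; the constants below do not. Let $\delta=\theta\rho$ be the width of the shell. The unit current $I$ across the shell satisfies $\int I^2\le\rho\theta^{8k}$.

This current has no directed cycles, so it is a mixture of finitely many simple paths \citep[Section 3.1]{lp}. That is, there is a random path from $\{u=\rho-\delta\}$ to $\{u=\rho\}$ which passes through almost every $s$ with probability $|I(s)|$. For $0\le\beta\le\delta$, let $\xi(\beta)$ be its first point with $u=\rho-\delta+\beta$. If $u(t)\le\rho$, then (\ref{green}) and the Cauchy--Schwarz inequality give
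\begin{equation}\label{drift}
\E\big|G(\xi(\beta),t)-G(\xi(0),t)\big|\le\int_\cL|I(s)|\,|\partial_sG(s,t)|\dd s\le\rho\,\theta^{4k}.
\end{equation}

\emph{Step 3: conditioning.} Choose a vector $z_0\in L^2$ and $V\ge0$ to maximize
$$\mathrm{P}\big(\|x_{\xi(0)}-z_0\|^2\le V\big)\big/(2V+\delta)^k .$$
The maximum exists because $\xi(0)$ takes finitely many values. Multiplying all lengths and $a$ by the same constant preserves the hypotheses, so we may assume that $2V+\delta=1$. Let $P$ be the probability of the maximizing event, and let $Q$ be the law of the path conditioned on it. Comparison with the centre $0$ and squared radius $\rho-\delta$ gives $P\ge(2\rho)^{-k}$. Since $P\le1$ and $\delta\le1$, it follows that
\begin{equation}\label{sizes}
\theta/2\le\delta\le1,\qquad P\ge(\theta/2)^k\ge\theta^{2k}.
\end{equation}
By maximality, $x_{\xi(0)}$ lies in any given ball of squared radius $V'$ with $Q$-probability at most $(2V'+\delta)^k$.

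From now on, $\xi$ and $\xi'$ are independent with law $Q$. Put $z=x_{\xi(0)}-z_0$, $z'=x_{\xi'(0)}-z_0$ and
$$Y=\dR(\xi(0),\xi'(0))+\delta=\|z-z'\|^2+\delta\in[\delta,2].$$
Let $0<\eta<1/2$. The event $\|z\|^2\le V-\eta$ has probability at most $(1-2\eta)^k$. If $\pm\langle z,z'\rangle\ge\eta$, then $\|z\mp\eta z'\|^2\le V-\eta^2$, which given $z'$ has probability at most $(1-2\eta^2)^k$. Hence $Y\to1$ in probability as $k\to\infty$. Balls centred at $x_{\xi'(0)}$ show that $Y\le y$ has probability at most $(2y)^k$. Each negative moment of $Y$ therefore stays bounded as $k\to\infty$.

\emph{Step 4: finite differences.} No nonzero polynomial in two variables vanishes on the curve $\{(\tfrac{\varepsilon}{2}\sin y,y):0\le y\le1\}$. So there are finitely many points $(e_i,y_i)$ on it and real numbers $c_i$, independent of $k$, such that
\begin{equation}\label{stencil}
\sum_ic_if(e_i,y_i)=\partial_1^p\partial_2^qf(0,0)\qquad\text{for all polynomials $f$ of degree at most }n.
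\end{equation}
Set $h=\delta/(2k)$, $\beta_i=\delta/2+hy_i$ and
$$a(s)=\alpha_0+\varepsilon h\sin\big([u(s)-\rho+\delta/2]/h\big).$$
Since $|u(s)-u(t)|\le\dR(s,t)$ and $h\to0$, this function is positive and satisfies (\ref{slow}) for large $k$. Also $a(\xi(\beta_i))=\alpha_0+2he_i$. By (\ref{green}), (\ref{sizes}) and two applications of (\ref{drift}),
$$\dR(\xi(\beta_i),\xi'(\beta_j))=Y+h(y_i+y_j)+R_{ij},\qquad \E|R_{ij}|\le4\rho\theta^{4k}/P\le4\delta\theta^{2k-1}.$$
Apply positive semidefiniteness to the finitely supported signed measure $\sum_ic_i\,\mathrm{Law}(\xi(\beta_i))$. This gives
\begin{equation}\label{test}
0\le h^{-2n}\sum_{i,j}c_ic_j\,\E\,\Phi\big(\alpha_0+h(e_i+e_j),\,Y+h(y_i+y_j)+R_{ij}\big).
\end{equation}
For $\alpha$ near $\alpha_0$, $d>0$ and $d'\ge0$, we have $|\Phi(\alpha,d')-\Phi(\alpha,d)|\le C|d'-d|/d$. This follows from (\ref{symbol}) if $|d'-d|\le d/2$, and from boundedness otherwise. As $Y\ge\delta$ and $h\ge\theta/(4k)$, deleting the terms $R_{ij}$ changes the right side of (\ref{test}) by at most $C(4k)^{2n}\theta^{2k-1-2n}$, which tends to zero.

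Now expand $\Phi$ to order $2n$ at $(\alpha_0,Y)$. Each term is a monomial in $(e_i,y_i)$ times a monomial in $(e_j,y_j)$. Unless both have degree $n$, one has smaller degree and is annihilated by (\ref{stencil}). The right side of (\ref{test}) is consequently
$$\E\big[\partial_\alpha^{2p}\partial_d^{2q}\Phi(\alpha_0,Y)\big]+O\big(h\,\E[Y^{-2n-1}]\big)+o(1).$$
Step 3 and (\ref{symbol}) provide uniform integrability, and letting $k\to\infty$ proves (\ref{even}).

\emph{Step 5: identification.} Put $f_{ij}=(-1)^{i+j}\partial_\alpha^i\partial_d^j\Phi$. By (\ref{even}) and homogeneity, $f_{ij}\ge0$ on $(0,\infty)^2$ when $i$ and $j$ are even. If $f_{i+2,j}\ge0$, then $f_{ij}$ is convex in $\alpha$. It is bounded as $\alpha\to\infty$ by (\ref{symbol}), hence nonincreasing, and so $f_{i+1,j}\ge0$. The same holds in the variable $d$. Thus all $f_{ij}$ are nonnegative.

By Bernstein's theorem in two variables \citep[Chapter 4]{bochner}, $\Phi(\alpha,d)=\int e^{-\alpha x-dy}\dd\mu(x,y)$ for a unique positive measure $\mu$ on $[0,\infty)^2$. Since $\Phi\to0$ as $\alpha\to\infty$, the line $x=0$ is null. Homogeneity and uniqueness give $\mu(cE)=c^\nu\mu(E)$ for $c>0$. In the coordinates $x$ and $w=y/x$, it follows that $\mu=\Gamma(\nu)^{-1}x^{\nu-1}\dd x\dd F(w)$, where $F(E)=\Gamma(\nu+1)\,\mu\{x\le1,\ w\in E\}$. Integration in $x$ yields (\ref{stieltjes}), and $\varphi(0+)=1$ makes $F$ a probability measure.

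For (b), the smoothing of Step 1 again preserves the hypothesis. Repeat Steps 2--4 with $p=0$, $e_i=0$ and $a\equiv\alpha_0$, requiring (\ref{stencil}) only for polynomials in $y$. All even derivatives of the smoothed profile are nonnegative, so it is completely monotone by the convexity argument of Step 5. This property passes to the limit $\varphi$. \qed

\section{Proof of Theorem \ref{flex}}\label{app:flex}

Here and in Appendix \ref{app:dom}, $\chi:\mathbb{R}\to[0,1]$ is a fixed smooth function equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

Assume first that $\fF$ is $D$-doubling. The sets $\{\sqrt\lambda\,x_s:s\in\cL\}$, with $\lambda>0$ and $\cL\in\fF$, are doubling subsets of Hilbert space with a constant depending only on $D$. Let $J$ be given by Theorem \ref{dom} for that constant and $p=1+\gamma$.

\begin{lem}\label{perturb}
Let $\Sigma$ be a finite subset of $[\gamma,\infty)\cup\{0,1,2,\dots\}$. There is $\eta>0$, depending only on $D$, $\gamma$ and $\Sigma$, such that every profile
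$$\psi(x)=\mathcal{M}_\gamma(x)+\chi(x)\sum_{\sigma\in\Sigma}c_\sigma x^\sigma+g(x),\qquad |c_\sigma|\le\eta,\quad |g|_J\le\eta,$$
is valid at all scales.
\end{lem}

\begin{proof}
All kernels in this proof are evaluated at $\lambda\dR$. For non-integer $\sigma\ge\gamma$, the function $M_{1+\sigma}(x)-\Gamma(-\sigma)x^\sigma$ extends to an entire function \citep[Section 8.19]{nist}. So $\chi(x)x^\sigma-M_{1+\sigma}(x)/\Gamma(-\sigma)$ has finite norm $|\cdot|_J$. Moreover, $0\preceq M_{1+\sigma}\preceq M_{1+\gamma}$. For integer $\sigma$, the function $\chi(x)x^\sigma$ itself has finite norm. Theorem \ref{dom} now gives $\mathcal{M}_\gamma-\psi\preceq C\eta M_{1+\gamma}$. Comparison of mixing densities in (\ref{matern}) gives $M_{1+\gamma}\preceq C'\mathcal{M}_\gamma$. Take $\eta=1/(CC')$.
\end{proof}

\emph{(i) implies (ii).} Let $\gamma$ be a non-integer. The Mellin transform of $\mathcal{M}_\gamma$ is $T(z)=4^z\Gamma(z)\Gamma(z+\gamma)/\Gamma(\gamma)$. Its poles are simple and lie at $-j$ and $-\gamma-j$, for $j=0,1,\dots$. Define
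$$m_\nu(z)=\frac{\Gamma(\nu)\,\nu^{-z}}{\Gamma(\nu-z)},\qquad \psi_\nu(x)=\frac{1}{2\pi i}\int_{\mathrm{Re}\,z=1}T(z)\,m_\nu(z)\,x^{-z}\dd z .$$
The function $m_\nu$ is entire, $m_\nu(0)=1$, and $m_\nu\to1$ pointwise as $\nu\to\infty$. For real $c\le\nu-1/2$ we have $|m_\nu(c+iy)|\le m_\nu(c)e^{\pi|y|/2}$ \citep[Equation 5.6.7]{nist}. In vertical strips, $|T(c+iy)|$ is at most a power of $|y|$ times $e^{-\pi|y|}$ for large $|y|$. Contour shifts, differentiation under the integral and dominated convergence are therefore justified for large $\nu$.

The difference $\psi_\nu-\mathcal{M}_\gamma$ is given by the same integral with $m_\nu-1$ in place of $m_\nu$. Moving the contour to $\mathrm{Re}\,z=J$ shows that its derivatives of order at most $J$ are $o(1)x^{-J}$, uniformly for $x\ge1$. Next move the contour to a line $\mathrm{Re}\,z=-J'$ free of poles, with $J'>J$. The poles $-\sigma$ that are crossed contribute terms $c_\sigma x^\sigma$, with $c_\sigma\to0$ and $c_0=0$. The remaining integral has $j$-th derivative $o(1)x^{J'-j}$ for $j\le J$.

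By Lemma \ref{perturb}, $\psi_\nu$ is valid at all scales for $\nu\ge\nu_0(D,\gamma)$. Since $\E[(Z_\nu/\nu)^{-z}]=1/m_\nu(z)$, Fubini's theorem gives $\E[\psi_\nu(rZ_\nu/\nu)]=\mathcal{M}_\gamma(r)$. Admissibility follows from (\ref{mix}).

If $\gamma$ is an integer, $Z_\gamma$ has the law of $Z_{\gamma+1/2}$ times an independent beta variable. So $\mathcal{M}_\gamma$ is a scale mixture of $\mathcal{M}_{\gamma+1/2}$, and scale mixtures preserve $\nu$-admissibility.

\emph{The last assertions.} Take $\gamma=1/2$, $L=2J+1$ and $f_n(y)=(1-y/n)_+^n-e^{-y}$. The derivatives of $f_n$ of order at most $L$ tend to zero locally uniformly, and are bounded by $2e^{-y/2}$ for $n\ge2L$. Hence $|f_n|_L\to0$. Subtract from $f_n$ its Taylor polynomial of degree $L-1$ at zero, and put $y=\sqrt x$. The remainder has $j$-th derivative $o(1)x^{L/2-j}$ on $(0,2]$, for $j\le J$. For $x\ge1$, the derivatives of $f_n(\sqrt x)$ of these orders are $o(1)x^{-J}$. By Lemma \ref{perturb} and a change of scale, $\psi(x)=(1-\sqrt x)_+^n$ is valid at all scales for $n\ge n_0(D)$.

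Then $\E[\psi(rZ_\nu)]$ is $\nu$-admissible for every $\nu>0$. If it belonged to $\mathcal{S}_\nu$, uniqueness of the Laplace transform in (\ref{mix}) would give $\psi(x)=\int e^{-wx}\dd F(w)$. This is impossible, as $\psi(1)=0$.

\emph{(ii) implies (iii).} The function $r^\nu\mathcal{M}_\gamma(r)$ is positive for $r>0$ and tends to zero at infinity.

\emph{(iii) implies (i).} Suppose that $\fF$ is not doubling, and let $\varphi$ be $\nu$-admissible. By Ramsey's theorem, for each $N$ some network in $\fF$ contains points $s_1,\dots,s_N$ with pairwise distances in an interval $[r_N,(1+1/N)r_N]$. Given $a_1,a_2>0$ and real $c_1,c_2$, place the weight $c_i/N$ at each point $(s_l,r_Na_i)$ in (\ref{lift}). Multiplying by $r_N^\nu$ and letting $N\to\infty$ shows that the matrix $[f((a_i+a_j)/2)]_{i,j=1}^2$ is positive semidefinite, where $f=\Phi(\cdot,1)$. Thus $f\ge0$ and
$$f\big((a_1+a_2)/2\big)\le\sqrt{f(a_1)f(a_2)}\le[f(a_1)+f(a_2)]/2 .$$
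So $f$ is convex. It tends to zero at infinity and is therefore nonincreasing. Hence $r^\nu\varphi(r)=f(1/r)$ is nondecreasing, and (iii) fails. \qed

\section{Proof of Proposition \ref{geom}}\label{app:geom}

(a) Let $o$ be one of the junctions and $v$ another. Differentiate the first identity in (\ref{green}), with $t=v$, at $s=v$ along each edge. The outgoing slopes of $\dR(\cdot,v)$ all equal one, and those of $G(\cdot,v)$ add up to $-1$. So the outgoing slopes of $u$ add up to $\deg(v)-2$, and one of them is at least $1/3$. Since $u''\ge-2/\ell$ on that edge, $u$ increases by at least $\ell/36$ along its initial arc of length $\ell/6$. These $N-1$ arcs are disjoint.

Put $\delta=\ell/72$ and $B=74\Delta/\ell$. The arc at $v$ joins $\{u\le j\delta\}$ to $\{u\ge(j+1)\delta\}$, where $j=\lceil u(v)/\delta\rceil$ satisfies $2\le j+1\le B$. Some value of $j$ occurs for at least $(N-1)/B$ arcs. With $\rho=(j+1)\delta$ and $\theta=1/(j+1)$, we obtain
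$$B^k\ge\rho\;\mathrm{con}(o,\rho,\theta)\ge2\delta\cdot\frac{N-1}{B}\cdot\frac6\ell=\frac{N-1}{6B}.$$

(b) We may take $L$ to be an integer. Fix $z\in\cL$ and $r>0$, and put $\delta=r/(2L)$. Cut $\cL$ at finitely many points to obtain a shortest-path tree rooted at $z$, whose descending paths are geodesics of $\cL$. Let $E_j$ be the set of points of depth $j\delta$ with a descendant of depth $j\delta+r$. Each point of $E_{j+1}$ has an ancestor $o\in E_j$.

The points of $E_{j+1}$ with a given ancestor $o$ start non-overlapping descending arcs of length $r$. These arcs begin where $\dR(o,\cdot)\le\delta$ and end where $\dR(o,\cdot)\ge r/L=2\delta$. By (\ref{shell}) with $\rho=2\delta$ and $\theta=1/2$, there are at most $2^kL$ of them. Hence $|E_j|\le(2^kL)^j$. Every point of depth at most $4r$ is within geodesic distance $2r$ of $z$ or of some $E_j$ with $j\le6L$. So $\dG$ is doubling with a constant depending only on $k$ and $L$, and the same follows for the comparable metric $\dR$. \qed

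\section{Proof of Theorem \ref{dom}}\label{app:dom}

We may assume that $S$ is finite. Write $d(s,t)=\|s-t\|^2$, and give $X=S\times S$ the product Hilbert norm. Choose $\kappa=\kappa(D)$ so that an $r$-separated subset of $S$ or $X$ in a ball of radius $R\ge r$ has at most $C(R/r)^\kappa$ points. Fix an integer $J>2p+\kappa$. No constant below depends on $S$ except through $D$.

We shall bound smooth functions in terms of certain bump functions, in a norm adapted to $M_p$. Applied to the bumps themselves, this estimate will give a bound that is independent of $S$.

\emph{Step 1: the norms.} For a Hilbert-valued function $f$ on $S$, write $f\lhd\lambda$ if $\langle f(s),f(t)\rangle\preceq e^{-\lambda d(s,t)}$. The scalar function $e^{-\lambda d(\cdot,z)}$ has this property, being a coordinate of a feature map of $e^{-\lambda d}$. By the Schur product theorem, $f\lhd\lambda$ and $\tilde f\lhd\tilde\lambda$ imply $f\otimes\tilde f\lhd\lambda+\tilde\lambda$.

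Let $\mathcal{B}_\Lambda$ be the closed convex hull of the functions $\langle f(s),\tilde f(t)\rangle$ on $X$ with $f\lhd\lambda$, $\tilde f\lhd\tilde\lambda$ and $0\le\lambda,\tilde\lambda\le\Lambda$. These sets are symmetric under a change of sign, and $\mathcal{B}_\Lambda\mathcal{B}_{\Lambda'}\subset\mathcal{B}_{\Lambda+\Lambda'}$. For $k\ge0$ and $H:X\to\mathbb{R}$, define
$$\|H\|_{(k)}=\inf\Big\{\sum_jc_j(1+4^{-k}\Lambda_j)^p:\ H=\sum_jc_jH_j,\ c_j\ge0,\ H_j\in\mathcal{B}_{\Lambda_j}\Big\},$$
where the sums are finite. The infimum is finite because $e^{-d}$ is strictly positive definite on $S$. It is subadditive, and
\begin{equation}\label{algebra}
\|HH'\|_{(k)}\le\|H\|_{(k)}\|H'\|_{(k)},\qquad \|H\|_{(k)}\le\|H\|_{(0)}\le4^{kp}\|H\|_{(k)}.
\end{equation}

\emph{Step 2: coordinates and peaks.} A \emph{coordinate of level $k$} is a function $U(s,t)=\exp(-4^k\|y-v\|^2)$, where $v$ is a fixed vector and $y$ stands for $s$, $t$ or $s-t$. A feature map of the Gaussian kernel on the ambient space gives $U=\langle f(s),\tilde f(t)\rangle$, where each of $f,\tilde f$ is a constant unit vector or has Gram kernel $\exp(-4^kd)$. Thus $\|U\|_{(k)}\le2^p$.

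Let $\zeta(x)=\int_1^2e^{-\tau x}\dd\tau$. For $q=(z,z')\in X$, put $P_{k,q}(s,t)=\zeta(4^kd(s,z))\,\zeta(4^kd(t,z'))$. We claim that, for every coordinate $U$ of level $0$,
\begin{equation}\label{peak}
\|P_{k,q}\|_{(k)}\le C,\qquad \|(U-U(q))P_{k,q}\|_{(k)}\le C2^{-k}.
\end{equation}
Write $\Lambda=4^k$. The first bound holds because $P_{k,q}\in\mathcal{B}_{2\Lambda}$. For the second, use
$$U-U(q)=\langle f(s)-f(z),\tilde f(t)\rangle+\langle f(z),\tilde f(t)-\tilde f(z')\rangle .$$
The two terms are treated alike, so consider the first, with $f$ non-constant. Decompose
$$f(s)-f(z)=f^\perp(s)+(e^{-d(s,z)}-1)f(z).$$
The Gram kernel of $f^\perp$ is $e^{-d(s,z)-d(t,z)}(e^{2\langle s-z,t-z\rangle}-1)$. Comparing the coefficients of the powers of $\langle s-z,t-z\rangle$ gives
$$(1+\tau)^{1/2}e^{-\tau d(\cdot,z)}f^\perp\lhd1+\tau,\qquad\tau\ge0 .$$
After averaging over $\tau\in[\Lambda,2\Lambda]$, the contribution of $f^\perp$ lies in $\Lambda^{-1/2}\mathcal{B}_{3\Lambda}$. The other contribution lies in $2\Lambda^{-1}\mathcal{B}_{3\Lambda}$, since
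$$(e^{-x}-1)\,\zeta(\Lambda x)=\frac1\Lambda\left(\int_{2\Lambda}^{2\Lambda+1}e^{-\tau x}\dd\tau-\int_\Lambda^{\Lambda+1}e^{-\tau x}\dd\tau\right).$$
This proves (\ref{peak}).

\emph{Step 3: bumps.} Let $X_k$ be a maximal $2^{-k}$-separated subset of $X$, ordered arbitrarily. For $q\in X_k$, set
$$\chi_{k,q}(x)=\chi(4^k\|x-q\|^2),\qquad \pi_{k,q}=\chi_{k,q}\prod_{q'<q}(1-\chi_{k,q'}).$$
Then $\sum_q\pi_{k,q}=1$ on $X$. A \emph{bump of level $k$} is a function $\pi_{k,q}P_{k,q}^{-J}$ or $\pi_{k,q}\pi_{k+1,q'}P_{k,q}^{-J}$. Let $\Theta$ be the supremum of $\|H\|_{(k)}$ over all $k\ge0$ and all bumps $H$ of level $k$. The bumps are uniformly bounded functions on a finite set, so $\Theta<\infty$ by (\ref{algebra}).

A list $U=(U_1,\dots,U_m)$ of coordinates of level $k$ is \emph{centred at} $q=(z,z')$ if $U_1=\exp(-4^kd(s,z))$ and $U_2=\exp(-4^kd(t,z'))$. By doubling, only boundedly many factors of a bump differ from one on the support of $\chi_{k,q}$. Each cutoff has the form $\chi(-\log(U_iU_j))$ or $\chi(-4\log(U_iU_j))$. Hence every bump equals $h(U)$ for a centred list of its level, where $m\le C$ and $h$ belongs to a finite collection $\mathcal{H}$ depending only on $D$ and $J$. Each $h\in\mathcal{H}$ is smooth on $[0,1]^m$ and vanishes where $u_1u_2\le e^{-2}$.

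\emph{Step 4: expansion in bumps.} Let $U$ be a list of $m$ coordinates of level $k_0$, centred at $q_0$. Let $h\in C^J([0,1]^m)$ satisfy $|\partial^\beta h(u)|\le u_1u_2$ for $|\beta|\le J$. We claim that
\begin{equation}\label{expand}
\|h(U)\|_{(k_0)}\le C_1\Theta,\qquad C_1=C_1(D,p,m).
\end{equation}
Dilating $S$ by $2^{k_0}$ shifts all levels, so we may assume that $k_0=0$. Let $T_q$ be the Taylor polynomial of $h$ of degree $J-1$ at $U(q)$, and let $H_k=\sum_{q\in X_k}\pi_{k,q}T_q(U)$. Since $X$ is finite, $H_k=h(U)$ for large $k$. Moreover,
$$H_{k+1}-H_k=\sum_{q\in X_k}\sum_{q'\in X_{k+1}}\pi_{k,q}\,\pi_{k+1,q'}\,(T_{q'}-T_q)(U).$$
Only pairs with $\|q-q'\|\le3\cdot2^{-k}$ contribute, and there are boundedly many for each $q$. Coordinates of level $0$ are uniformly Lipschitz. On the segment between $U(q)$ and $U(q')$ we have $u_1u_2\le Ce^{-\|q-q_0\|}$. Taylor's theorem for the derivatives of $h$ therefore gives
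$$(T_{q'}-T_q)(U)=\sum_{|\beta|<J}c_\beta\,(U-U(q))^\beta,\qquad |c_\beta|\le Ce^{-\|q-q_0\|}\,2^{-k(J-|\beta|)}.$$
The function $\pi_{k,q}\pi_{k+1,q'}(U-U(q))^\beta$ is the product of a bump of level $k$, of $|\beta|$ factors $(U_i-U_i(q))P_{k,q}$, and of $J-|\beta|$ factors $P_{k,q}$. By (\ref{algebra}) and (\ref{peak}), its norm $\|\cdot\|_{(0)}$ is at most $C4^{kp}2^{-k|\beta|}\Theta$. As $\sum_{q\in X_k}e^{-\|q-q_0\|}\le C2^{k\kappa}$, we obtain
$$\|H_{k+1}-H_k\|_{(0)}\le C\,2^{-k(J-2p-\kappa)}\,\Theta .$$
The same reasoning, with the bumps $\pi_{0,q}P_{0,q}^{-J}$, gives $\|H_0\|_{(0)}\le C\Theta$. Summation over $k$ proves (\ref{expand}).

\emph{Step 5: absorption.} Let $h\in\mathcal{H}$. The function $h/(u_1u_2)^{J+1}$ is smooth on the cube, so polynomials approximate it in $C^J$. Derivatives of $(u_1u_2)^{J+1}$ of order at most $J$ are $O(u_1u_2)$. We can thus write $h=h_0+h_1$, where $h_0$ is a polynomial and $|\partial^\beta h_1|\le u_1u_2/(2C_1)$ for $|\beta|\le J$. The choice of $h_0$ does not involve $S$.

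For lists $U$ of level $k$, (\ref{algebra}) gives $\|h_0(U)\|_{(k)}\le C_2$, with one constant for all of $\mathcal{H}$. By (\ref{expand}), $\|h_1(U)\|_{(k)}\le\Theta/2$ when the list is centred. Hence $\Theta\le C_2+\Theta/2$. Since $\Theta$ is finite, $\Theta\le2C_2$, a bound depending only on $D$ and $p$.

\emph{Step 6: localization of $g$.} Extend $g$ to a $C^J$ function on $\mathbb{R}$ that vanishes on $(-\infty,-1]$ and has comparable bounds. Let $S_0$ be a maximal $1$-separated subset of $S$, and let $(\pi_z)_{z\in S_0}$ be the partition of unity on $S$ built as in Step 3. Put $W_z(s)=\zeta(d(s,z))e^{-d(s,z)}$ and
$$H_{zz'}(s,t)=g(d(s,t))\,\frac{\pi_z(s)\,\pi_{z'}(t)}{W_z(s)\,W_{z'}(t)}.$$
Write $z-z'=\varrho e$, with $\varrho\ge0$ and $\|e\|=1$. In terms of the coordinates $U_3=\exp(-\|s-t-\varrho e\|^2)$ and $U_4=\exp(-\|s-t-(\varrho+1)e\|^2)$, we have
\begin{equation}\label{far}
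d(s,t)=\varrho^2+\varrho-(1+\varrho)\log U_3+\varrho\log U_4 .
\end{equation}
On the support of $H_{zz'}$, both coordinates are at least $e^{-16}$. We may therefore multiply $H_{zz'}$ by $\chi(-\frac1{16}\log U_3)\chi(-\frac1{16}\log U_4)$ without changing it.

Then $H_{zz'}=h(U)$ for a list of bounded length and level $0$, centred at $(z,z')$, and $h$ vanishes unless $u_1,u_2\ge e^{-2}$ and $u_3,u_4\ge e^{-32}$. On that region, the right side of (\ref{far}) is $\varrho^2+O(1+\varrho)$, and its derivatives of orders $1$ to $J$ are $O(1+\varrho)$. So $|\partial^\beta h|\le C|g|_J(1+\varrho)^{-J}u_1u_2$ for $|\beta|\le J$. Steps 4 and 5 give
\begin{equation}\label{block}
\|H_{zz'}\|_{(0)}\le C\,|g|_J\,(1+\|z-z'\|)^{-J}.
\end{equation}

\emph{Step 7: summation.} For $\mu:S\to\mathbb{R}$, set
$$\mathcal{Q}_\lambda(\mu)=\sum_{s,t}\mu(s)\mu(t)e^{-\lambda d(s,t)},\qquad \mu_z=e^{-d(\cdot,z)}\mu,\qquad N_z^2=\int_1^\infty\mathcal{Q}_\lambda(\mu_z)\lambda^{-p}\dd\lambda .$$
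If $f\lhd\lambda$, then Jensen's inequality and Step 1 give
$$\Big\|\sum_s\mu(s)W_z(s)f(s)\Big\|^2\le\int_1^2\mathcal{Q}_{\lambda+\tau}(\mu_z)\dd\tau\le(\lambda+2)^pN_z^2 .$$
By the definition of $\|\cdot\|_{(0)}$, by (\ref{block}), and by the Schur test (recall that $J>\kappa$),
$$\Big|\sum_{s,t}\mu(s)\mu(t)g(d(s,t))\Big|\le2^p\sum_{z,z'\in S_0}\|H_{zz'}\|_{(0)}N_zN_{z'}\le C|g|_J\sum_{z\in S_0}N_z^2 .$$
Finally, the Gram matrix $[e^{-d(z,z')}]_{z,z'\in S_0}$ has bounded row sums. The corresponding feature vectors thus satisfy a Bessel inequality, which reads $\sum_ze^{-d(s,z)}e^{-d(t,z)}\preceq Ce^{-d(s,t)}$. It follows that $\sum_z\mathcal{Q}_\lambda(\mu_z)\le C\mathcal{Q}_{\lambda+1}(\mu)$, and hence
$$\sum_{z\in S_0}N_z^2\le C\sum_{s,t}\mu(s)\mu(t)M_p(d(s,t)).$$
The last two displays prove the theorem. \qed

\end{document}
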